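# Debiasing Sparse Matrices Missing Not at Random: The Consistency Threshold and a Chebyshev Law Under a Low Nuclear Norm Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Chen (2019) debias matrix completion losses by estimating missingness probabilities under a low nuclear norm assumption and weighting by their inverses. We determine how sparse the data can be before this strategy, or any other, fails. Entries of an $m\times n$ matrix, $m\ge n$, are revealed independently with odds $pe^{A_{u,i}}$. The unknown matrix $A$ satisfies $\|A\|_*\le\theta\sqrt{mn}$ and $\|A\|_{\max}\le\alpha$, while $p\le1$ and the constants $\theta\ge\alpha>0$ are known. The goal is to estimate the average of a fixed but arbitrary loss matrix with entries in $[0,1]$.

Estimators that are nondecreasing in the revealed losses, such as inverse propensity scoring, can be uniformly consistent exactly when $np\to\infty$. General estimators can be uniformly consistent exactly when $n\to\infty$, $mnp^2\to\infty$, and $m(np)^k\to\infty$ for every fixed $k$. If the first two conditions hold, $m(np)^K\to\infty$, and $m(np)^{K+1}\to0$, then the minimax error converges to $1/(2T_K(\coth\alpha))$, where $T_K$ is the Chebyshev polynomial. When $A$ has bounded rank, $np$ is constant, and $m^\varepsilon\le n\le m^{1-\varepsilon}$, the minimax error is $\exp(-(2+o(1))\sqrt{\log\coth(\alpha/2)\cdot\log m})$. The upper bounds use signed weights computed from the missingness mask by convex programming.

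## 1 Introduction

Data that are missing not at random (MNAR) are often also very sparse. An online store may have far more customers than products, with a typical customer reviewing only one or two purchases. A health system may have far more patients than lab tests, with most patients taking almost none. In both cases, the average loss of a predictor on the revealed entries can be far from its average loss on the whole matrix.

The standard correction is inverse propensity scoring (IPS), which divides each revealed loss by the probability, or *propensity*, that it was revealed (Schnabel et al., 2016). Ma and Chen (2019) showed that the propensities can be learned from the missingness mask alone when their logits have low nuclear norm, using the 1bitMC algorithm of Davenport et al. (2014). Their guarantee places no structure on the losses. However, for an $m\times n$ matrix with $m\ge n$ and propensities of order $p$, their error bound is at least of order $p^{-2}n^{-1/4}$. It vanishes only if $p\gg n^{-1/8}$. Mao et al. (2021) handle small propensities with a separate intercept, and their propensity bound for square matrices is informative when $p\gg n^{-1/2}$. The doubly robust method of Abadie et al. (2024) needs a consistent estimate of either the propensity matrix or the mean outcome matrix.

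In this paper, we ask how far the guarantee of Ma and Chen can be extended. When rows have a bounded number of revealed entries, the propensities cannot be estimated to small relative error. Some structure remains learnable if the matrix is tall. Under uniform sampling, the column Gram matrix of a low rank matrix can be recovered from two entries per row (Cao et al., 2023; see also Zhang et al., 2026). We show that, under unknown MNAR sampling, the removable bias is governed by the rare rows that have many revealed entries.

Our main tool is Chebyshev approximation together with its dual, moment matching. Wu and Yang (2019) used this pair for support size estimation. Ma, Zhu, Jiao, and Wainwright (2021) used it for off-policy evaluation in bandits with an unknown logging policy. Davezies et al. (2021) use related moment problems in short panels. In these problems, it is known which observations share a latent parameter. Here no such grouping is given, and none need exist. We also borrow the use of Grothendieck's inequality for sparse matrices from Guédon and Vershynin (2016). One of our lower bounds is a second moment argument of the kind used for block models (Mossel et al., 2015), where the scale $p\asymp(mn)^{-1/2}$ is known in the bipartite case (Florescu and Perkins, 2016).

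Our contributions are as follows. They concern a fixed loss matrix, and propensity odds that lie within a known constant factor of a known level $p$.

- We give necessary and sufficient conditions on $(m,n,p)$ for consistent debiasing over the whole nuclear norm ball. No rank or spectral gap condition is needed.
- In a range where the error cannot vanish, we compute its exact minimax limit.
- For bounded rank, polynomially tall matrices, and a constant expected number of entries per row, we find the minimax rate, including the constant in its exponent.
- We show that IPS needs $np\to\infty$ however the propensities are estimated from the mask. For sufficiently tall matrices, it therefore fails where signed weights succeed.

## 2 Model and Algorithms

**Model.** Let $m\ge n$ and $p\in(0,1]$, and let $\sigma$ be the standard logistic function. The mask $M\in\{0,1\}^{m\times n}$ has independent entries with means
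$$P_{u,i}=\sigma(\log p+A_{u,i}),$$
where $A$ is unknown and $\|A\|_{\max}\le\alpha$. The case $p=1$ is the model of Ma and Chen, and the intercept is as in Mao et al. (2021). We write $d:=np$, which is the order of the expected number of revealed entries per row.

Let $Y\in[0,1]^{m\times n}$ be a fixed loss matrix. We observe $M$ and the entries $Y_{u,i}$ with $M_{u,i}=1$, and we want to estimate
$$L:=\frac1{mn}\sum_{u,i}Y_{u,i}.$$
For example, let $X^*$ be the complete data and $\widehat S$ a fixed prediction, both with entries in $[-\psi,\psi]$. If $Y_{u,i}=(\widehat S_{u,i}-X^*_{u,i})^2/(4\psi^2)$, then $4\psi^2L$ is the full mean squared error studied by Ma and Chen. Our lower bounds use binary $Y$, and every binary $Y$ arises in this way with $\widehat S\equiv-\psi$.

**Monotone debiasing.** We call an estimator *monotone* if, for each mask and each value of its internal randomness, it is nondecreasing in every revealed loss. The IPS estimator $\frac1{mn}\sum M_{u,i}Y_{u,i}/\widehat P_{u,i}$ is monotone for every positive $\widehat P$ computed from the mask. So are its clipped and self-normalized versions.

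**Debiasing with Chebyshev weights.** Define
$$\bar p:=\sigma(\log p+\alpha)\in[p/2,\,e^\alpha p],\qquad \Lambda:=P/\bar p\in[e^{-2\alpha},1]^{m\times n},\qquad G:=\Lambda^\top\Lambda/m.$$
Let $T_K$ be the Chebyshev polynomial, $T_K(\cos t)=\cos Kt$. Set $\rho:=\coth(\alpha/2)$ and
$$\kappa_K:=\frac1{T_K(\coth\alpha)}=\frac2{\rho^K+\rho^{-K}}.$$
Thus $\kappa_0=1$, $\kappa_1=\tanh\alpha$, and $\kappa_K$ decreases to $0$. For $K\ge1$, define coefficients $a_{K,k}$ by
$$1-x\sum_{k=0}^{K-1}a_{K,k}x^k=\kappa_K\,T_K\Big(\frac{\cosh\alpha-e^\alpha x}{\sinh\alpha}\Big).\tag{1}$$
The right side has absolute value at most $\kappa_K$ on $[e^{-2\alpha},1]$, so $\sum_ka_{K,k}x^k$ approximates $1/x$ there.

The idea is to approximate column $i$ of $\Lambda$ by a combination $\Lambda h$ of many columns, with $h$ in
$$\mathcal H(b,g):=\{h\in\mathbb R^n:\|h\|_1\le b,\ \|h\|_\infty\le1/g\}.$$
Powers of $(\Lambda h)_u$ then have nearly unbiased estimates from row $u$ of the mask. These estimates are very noisy, but the noise averages out over rows.

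The algorithm, which we call ChebW, takes $b\ge1$, $\zeta>0$, and a finite menu $\mathcal M$ of pairs $(g,K)$ with $1\le g\le n$ and integer $K\ge1$. Let
$$\eta:=\frac1{p\sqrt{mn}}+\sqrt{\frac nm}+\frac1n.$$

1. Assign each row to $U_1$ or $U_2$ by a fair coin. Let $\widehat G$ have zero diagonal and off-diagonal entries $\widehat G_{i,j}=\frac2{m\bar p^2}\sum_{u\in U_1}M_{u,i}M_{u,j}$. Solve
$$\widetilde G=\underset{\Gamma\succeq0,\ \max_i\Gamma_{i,i}\le1}{\arg\min}\ \tfrac12\|\Gamma-\widehat G\|_F^2+n\sqrt\eta\,\operatorname{tr}\Gamma.\tag{2}$$
2. For each column $i$, consider the pairs $(g,K)\in\mathcal M$ for which some $h\in\mathcal H(b,g)$ satisfies $(\mathbf e_i-h)^\top\widetilde G(\mathbf e_i-h)\le\zeta^2$. Choose one with the largest $K$, and call the choice $(g_i,K_i,h_i)$. If there is none, set $K_i=0$.
3. For $u\in U_2$, set
$$W_{u,i}=\frac1{\bar p}\sum_{k=0}^{K_i-1}a_{K_i,k}\sum_{j_1,\dots,j_k}\ \prod_{l=1}^k\frac{(h_i)_{j_l}M_{u,j_l}}{\bar p}.\tag{3}$$
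The inner sum runs over ordered tuples of distinct columns other than $i$, and equals $1$ for $k=0$. If $K_i=0$, then $W_{u,i}=0$.
4. Output $\displaystyle\widehat L=\frac12+\frac2{mn}\sum_{u\in U_2}\sum_{i=1}^nM_{u,i}W_{u,i}\Big(Y_{u,i}-\frac12\Big)$.

Steps 1 and 2 are convex programs. The inner sum in (3) is $k!$ times an elementary symmetric polynomial, so it can be computed in $O(nk)$ operations. The weights do not depend on the losses.

## 3 Theoretical Guarantees

We use the assumptions of Ma and Chen, with constants $\theta\ge\alpha>0$:

- **A1.** $\|A\|_*\le\theta\sqrt{mn}$.
- **A2.** $\|A\|_{\max}\le\alpha$.
- **A3.** $Y\in[0,1]^{m\times n}$ is fixed and otherwise arbitrary.

The minimax error is
$$\mathcal R:=\inf_{\widehat L}\ \sup_{A,Y\text{ satisfying A1–A3}}\mathbb E|\widehat L-L|.$$
Estimators may be randomized and may use $p,\alpha,\theta$. We write $\mathcal R_{\rm mon}$ when the infimum is over monotone estimators. We write $\mathcal R_r$ when A1 is replaced by $\operatorname{rank}(A)\le r$. Together with A2, this rank bound implies A1 with $\theta=\alpha\sqrt r$.

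Limits are along sequences $(m,n,p)$ with $m\to\infty$ and with $\alpha$, $\theta$, and $r\ge1$ fixed. Constants $c,C>0$ depend only on these fixed quantities. The theorems are proved in Appendix C.

**Theorem 1 (consistency threshold).** *We have $\mathcal R\to0$ if and only if*
$$\text{(C1) } n\to\infty,\qquad\text{(C2) } mnp^2\to\infty,\qquad\text{(C3) } md^k\to\infty\text{ for every fixed }k\ge1.$$
*The same holds for $\mathcal R_r$.*

Condition C2 says that each column is revealed together with other columns many times. Condition C3 says that, for every $k$, many rows have at least $k$ revealed entries. It allows $d\to0$, in which case almost every row is empty.

Our main result gives the exact cost of violating C3.

**Theorem 2 (Chebyshev law).**

*(a) Suppose C1 and C2 hold, and that $md^K\to\infty$ and $md^{K+1}\to0$ for a fixed integer $K$. Then*
$$\lim\mathcal R=\lim\mathcal R_r=\frac1{2\,T_K(\coth\alpha)}.$$

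*(b) Suppose $mnp\to\infty$ and $mnp^2\to0$. Then*
$$\frac{\tanh\alpha}2-\frac1{\lfloor\theta^2/\alpha^2\rfloor}\le\liminf\mathcal R\le\limsup\mathcal R\le\frac{\tanh\alpha}2.$$

The hypotheses of part (a) force $K\ge2$. The limit does not depend on $\theta$, so in this range the whole nuclear norm ball is no harder than rank one. The value $\frac12\tanh\alpha$ in part (b) is attained by constant weights under A2 alone. Hence for large $\theta$, Assumption A1 gives almost no benefit when $mnp^2\to0$.

When $d$ is constant and the matrix is tall, the error vanishes, but more slowly than any power of $m$.

**Theorem 3 (rate).** *Suppose $m^\varepsilon\le n\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and $|\log d|=o(\sqrt{\log m})$. Then for every fixed $r\ge1$,*
$$\mathcal R_r=\exp\Big(-(2+o(1))\sqrt{\log\rho\cdot\log m}\Big),$$
*whereas*
$$\mathcal R\ge\exp\Big(-(\sqrt2+o(1))\sqrt{\log\rho\cdot\log m}\Big).$$

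At this finer scale, the nuclear norm ball is strictly harder than every fixed rank.

Our last result locates IPS within this picture.

**Theorem 4 (monotone estimators).**

*(a) For all $m\ge n\ge1$ and $p\in(0,1]$, we have $\mathcal R_{\rm mon}\ge c\min\{1,d^{-1/2}\}$.*

*(b) If $d\to0$ and $mnp\to\infty$, then $\mathcal R_{\rm mon}\to\frac12\tanh\alpha$.*

*(c) Let $\widehat A$ maximize the likelihood of $M$ subject to A1 and A2; this is 1bitMC with intercept $\log p$. If $d\ge1$, then under A1–A3, IPS with $\widehat P=\sigma(\log p+\widehat A)$ has expected absolute error at most $Cd^{-1/12}$.*

*In particular, $\mathcal R_{\rm mon}\to0$ if and only if $d\to\infty$.*

So the method of Ma and Chen, once given an intercept, has the best consistency threshold of any monotone estimator. We have not optimized the exponent in part (c). If $d$ stays bounded, every uniformly consistent weighting computed from the mask must use negative weights.

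## 4 Examples

**Nearly square matrices.** If $m=O(n)$, then C2 is equivalent to $d\to\infty$. In this case 1bitMC with IPS is uniformly consistent whenever any estimator is.

**Tall matrices.** Let $\alpha=\log2$, so that the odds vary by a factor of at most four and $\rho=3$. Let $n=\lceil m^{1/10}\rceil$. The limiting minimax errors are as follows.

| Entries per row $d$ | $P$ known | Monotone estimators | All estimators |
|---|---|---|---|
| $m^{-\gamma}$, $1/3<\gamma<9/20$ | $0$ | $0.3$ | $9/82\approx0.110$ |
| $m^{-\gamma}$, $1/4<\gamma<1/3$ | $0$ | $0.3$ | $27/730\approx0.037$ |
| $m^{-\gamma}$, $1/5<\gamma<1/4$ | $0$ | $0.3$ | $81/6562\approx0.012$ |
| $1/\log m$ | $0$ | $0.3$ | $0$ |

To see where the gain comes from, take $K=2$ and let $h$ be uniform, which is appropriate when $A$ is constant along each row. By (3), a revealed entry in a row with $N$ revealed entries gets weight approximately
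$$\frac1{41p}\Big(80-\frac{32(N-1)}d\Big).$$
Rows with two revealed entries hold a vanishing fraction of the data, but they overrepresent high propensities more strongly than rows with one. Giving them a large negative weight cancels most of the bias.

## 5 Conclusions

Under a low nuclear norm assumption with bounded odds ratios, IPS with estimated missingness probabilities has the optimal consistency threshold for nearly square matrices. For sufficiently tall matrices it does not, and the gap cannot be closed by a better propensity estimator.

Several questions remain open. For constant $d$, we have the sharp rate only at bounded rank. Over the whole nuclear norm ball, we prove consistency and a lower bound, but no matching rate. Theorem 2 leaves out the boundary cases in which $md^K$ or $mnp^2$ has a finite positive limit. Finally, our guarantees are for evaluating a fixed prediction. Training on the weighted loss would need a uniform bound, and negative weights can make that loss nonconvex.

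# Supplemental Material

Let $\|H\|_{\infty\to1}$ be the maximum of $x^\top Hy$ over sign vectors $x,y$. It bounds the sum of $H$ over any rectangle. We use two standard facts.

The first is Grothendieck's inequality (see Guédon and Vershynin, 2016). For vectors $x_i,y_j$ of Euclidean norm at most $1$,
$$\Big|\sum_{i,j}H_{i,j}\langle x_i,y_j\rangle\Big|\le2\|H\|_{\infty\to1}.\tag{4}$$

The second follows from symmetrization and the sub-Gaussian maximal inequality (Boucheron et al., 2013). If $Z_t(\cdot)$ are independent random functions on a finite set $\mathcal X$, then
$$\mathbb E\max_{x\in\mathcal X}\Big|\sum_t\big(Z_t(x)-\mathbb EZ_t(x)\big)\Big|\le2\Big(2\log(2|\mathcal X|)\sum_t\mathbb E\max_xZ_t(x)^2\Big)^{1/2}.\tag{5}$$

Throughout, $N_u:=\sum_iM_{u,i}$.

## A A Finite-Sample Bound for ChebW

Let $g_{\min}$ be the smallest $g$ and $K_{\max}$ the largest $K$ in the menu. Let $K_i^*$ be the degree that step 2 would choose if $\widetilde G$ were replaced by $G$ and $\zeta^2$ by $\zeta^2/2$. For an integer $J\ge1$ and a sufficiently large universal constant $C_0$, define
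$$\operatorname{tail}_J:=\min_{\operatorname{rank}\Lambda'\le J}\frac{\|\Lambda-\Lambda'\|_F^2}{mn},\qquad\Delta:=4\operatorname{tail}_J+C_0\Big(\sqrt J+\frac{bn}{g_{\min}}\Big)\eta^{1/4},$$
$$V:=\max_{(g,K)\in\mathcal M}\frac1{\sqrt m}\Big(1+\frac K{g\bar p}\Big)^{K/2},\qquad B:=(1+e^{2\alpha})\,b.$$

**Theorem 5.** *Under A2 and A3, if $\eta\le1$, then ChebW satisfies*
$$\mathbb E|\widehat L-L|\le\frac1{2n}\sum_{i=1}^n\kappa_{K_i^*}+\frac\Delta{\zeta^2}+(4B)^{K_{\max}}\Big(\zeta+\sqrt\Delta+\frac1{g_{\min}}+V\Big).\tag{6}$$

### Proof of Theorem 5

We use two lemmas, which are proved below.

**Lemma 6.** *There are random variables $\Delta_i\ge0$, determined by the outcome of step 1, with $\frac1n\sum_i\mathbb E\Delta_i\le\Delta$ and*
$$|(\mathbf e_i-h)^\top(\widetilde G-G)(\mathbf e_i-h)|\le\Delta_i\qquad\text{for all }h\in\mathcal H(b,g_{\min}).$$

**Lemma 7.** *Let $W_{u,i}$ be given by (3) with fixed $K\ge1$ and $h\in\mathcal H(b,g)$, where $1\le g\le n$. Then*
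$$|\mathbb E[M_{u,i}W_{u,i}]-1|\le\kappa_K+(4B)^K\big(|\Lambda_{u,i}-(\Lambda h)_u|+1/g\big),$$
$$\mathbb E[N_uM_{u,i}W_{u,i}^2]\le2nB^{2K}\big(1+K/(g\bar p)\big)^K.$$

Let $\mathbb E'$ denote expectation given the split and the rows in $U_1$. This conditioning fixes every $(g_i,K_i,h_i)$ and leaves the law of the rows in $U_2$ unchanged. Put
$$L':=\frac12+\frac2{mn}\sum_{u\in U_2}\sum_i\Big(Y_{u,i}-\frac12\Big).$$
Since the split uses fair coins, both $\mathbb E|L'-L|$ and $\mathbb E\big||U_2|/m-\frac12\big|$ are at most $1/(2\sqrt m)$.

If $K_i\ge1$, then Cauchy–Schwarz and Lemma 6 give
$$\frac1m\sum_u|\Lambda_{u,i}-(\Lambda h_i)_u|\le\sqrt{(\mathbf e_i-h_i)^\top G(\mathbf e_i-h_i)}\le\zeta+\sqrt{\Delta_i}.$$
If $K_i=0$, then $|\mathbb E'[M_{u,i}W_{u,i}]-1|=\kappa_0$. As $|Y_{u,i}-\frac12|\le\frac12$, Lemma 7 yields
$$|\mathbb E'\widehat L-L'|\le\frac{|U_2|}m\cdot\frac1n\sum_i\kappa_{K_i}+(4B)^{K_{\max}}\Big(\zeta+\frac1n\sum_i\sqrt{\Delta_i}+\frac1{g_{\min}}\Big).$$
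If $\Delta_i\le\zeta^2/2$, then $K_i\ge K_i^*$. Therefore $\kappa_{K_i}\le\kappa_{K_i^*}+2\Delta_i/\zeta^2$ always holds.

For the variance, Cauchy–Schwarz gives
$$\Big(\sum_iM_{u,i}W_{u,i}(Y_{u,i}-\tfrac12)\Big)^2\le\frac{N_u}4\sum_iM_{u,i}W_{u,i}^2.$$
Rows are conditionally independent, so Lemma 7 bounds the conditional variance of $\widehat L$ by $2B^{2K_{\max}}V^2$. We obtain (6) by adding these bounds, taking expectations with Jensen's inequality, and using $m^{-1/2}+\sqrt2B^{K_{\max}}V\le(4B)^{K_{\max}}V$. ∎

**Proof of Lemma 6.** The matrices $\mathbb E\widehat G$ and $G$ agree off the diagonal, so $\|\mathbb E\widehat G-G\|_{\infty\to1}\le n$. For sign vectors $x,y$, row $u$ contributes at most $2N_u(N_u-1)/(m\bar p^2)$ in absolute value to $x^\top\widehat Gy$.

Let $\mu=n\bar p$. The $k$th factorial moment of $N_u$ is at most $\mu^k$. Hence
$$\mathbb E[N_u^2(N_u-1)^2]\le\mu^4+4\mu^3+2\mu^2\le4(\mu^2+\mu^4).$$
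Inequality (5) with $|\mathcal X|=4^n$ now gives $\mathbb E\|\widehat G-G\|_{\infty\to1}\le Cn^2\eta$. Constants in this proof are universal.

Let $D=\widetilde G-G$. Both $G$ and $\widetilde G$ are feasible in (2), so both are Gram matrices of vectors of norm at most $1$. First-order optimality and (4) give
$$\|D\|_F^2+n\sqrt\eta\operatorname{tr}D\le\langle\widehat G-G,D\rangle\le4\|\widehat G-G\|_{\infty\to1}.$$
Since $\operatorname{tr}D\ge-n$ and $\eta\le1$, it follows that
$$\mathbb E\|D\|_F\le Cn\eta^{1/4},\qquad\mathbb E\operatorname{tr}D\le Cn\sqrt\eta.\tag{7}$$

Let $\Pi$ project onto the top $\min\{J,n\}$ eigenvectors of $G$, and let $\Pi'=I-\Pi$. Then $\operatorname{tr}(\Pi'G)=n\operatorname{tail}_J$. By positive semidefiniteness,
$$\|\Pi'D\Pi'\|_*\le\operatorname{tr}(\Pi'\widetilde G)+\operatorname{tr}(\Pi'G)\le2n\operatorname{tail}_J+\operatorname{tr}D+\sqrt J\|D\|_F.$$
The matrix $D-\Pi'D\Pi'$ has rank at most $2J$ and Frobenius norm at most $\|D\|_F$. Therefore
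$$\|D\|_*\le2n\operatorname{tail}_J+\operatorname{tr}D+3\sqrt J\|D\|_F.\tag{8}$$

Finally, let $|D|=(D^2)^{1/2}$. Since $\|h\|_2^2\le b/g_{\min}$,
$$|(\mathbf e_i-h)^\top D(\mathbf e_i-h)|\le(\mathbf e_i-h)^\top|D|(\mathbf e_i-h)\le2|D|_{i,i}+\frac{2b\|D\|_F}{g_{\min}}=:\Delta_i.$$
As $\sum_i|D|_{i,i}=\|D\|_*$, the lemma follows from (7) and (8). ∎

**Proof of Lemma 7.** The polynomial (1) equals $1$ at $0$ and has $K$ roots in $[e^{-2\alpha},1]$. Factoring it shows that $\sum_k|a_{K,k}|\le(1+e^{2\alpha})^K$.

Let $F_k$ be the inner sum in (3), which is independent of $M_{u,i}$. Let $z=(\Lambda h)_u$, so that $|z|\le b$. The expansion of $z^k$ differs from $\mathbb EF_k$ only by tuples that contain $i$ or repeat an index. These contribute at most $(k+\binom k2)b^{k-1}/g$ in absolute value. Also, $|z^k-\Lambda_{u,i}^k|\le kb^{k-1}|z-\Lambda_{u,i}|$. Hence for $k<K$,
$$|\mathbb EF_k-\Lambda_{u,i}^k|\le K^2b^K\big(|z-\Lambda_{u,i}|+1/g\big).$$
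We have $\mathbb E[M_{u,i}W_{u,i}]=\Lambda_{u,i}\sum_ka_{K,k}\mathbb EF_k$. The first claim follows from (1) and $K^2\le4^K$.

For the second claim, expand $F_k^2$ over pairs of tuples, and consider the pairs that share exactly $s$ indices. Their products of entries of $h$ have total absolute value at most
$$\binom ks^2s!\,\|h\|_2^{2s}\|h\|_1^{2k-2s}\le\binom ks\Big(\frac kg\Big)^sb^{2k}.$$
Each such pair, together with $M_{u,i}$, involves $2k-s+1\le2K$ distinct mask entries. The expectation of their product times $N_u$ is at most $(n\bar p+2K)\bar p^{\,2k-s+1}$. Summing over $s$ gives
$$\mathbb E[N_uM_{u,i}F_k^2]\le(n\bar p+2K)\,\bar p\,b^{2k}\Big(1+\frac k{g\bar p}\Big)^k.$$
To finish, use $W_{u,i}^2\le\bar p^{-2}\big(\sum_k|a_{K,k}|\big)\sum_k|a_{K,k}|F_k^2$, together with $k\le K-1$ and $(n\bar p+2K)/\bar p\le2n(1+K/(g\bar p))$. ∎

## B Lower Bound Constructions

Consider two priors on admissible pairs $(A,Y)$, with expectations $\mathbb E_0$ and $\mathbb E_1$. Let $\mathrm{TV}$ be the total variation distance between the laws of the observed data. Suppose $\operatorname{Var}(L)\le1/(4m)$ under each prior. Then
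$$2\mathcal R\ge|\mathbb E_0L-\mathbb E_1L|\,(1-\mathrm{TV})-m^{-1/2}.\tag{9}$$
Indeed, replacing $L$ by its prior mean changes each Bayes risk by at most $1/(2\sqrt m)$. We then integrate $|\widehat L-\mathbb E_0L|+|\widehat L-\mathbb E_1L|\ge|\mathbb E_0L-\mathbb E_1L|$ against the minimum of the two laws. If both priors have $\operatorname{rank}A\le1$, then (9) also holds for $\mathcal R_r$.

### B.1 Matching the rows with few revealed entries

**Lemma 8.** *Let $K,g,w$ be positive integers with $w^2g\le n$. Put*
$$\mu=e^\alpha gp,\qquad\xi=\sum_{k=K+1}^g\binom gk(e^\alpha p)^k.$$
*There are two priors satisfying A1–A3, with $\operatorname{rank}A\le w$ and $\operatorname{Var}(L)\le1/(4m)$, such that*
$$\mathbb E_0L-\mathbb E_1L\ge\frac{wg}n\big(e^{-\mu}\kappa_K-\xi\big),\qquad\mathrm{TV}\le mw\xi.$$
*If $K=1$, then also $2\mathcal R_{\rm mon}\ge\mathbb E_0L-\mathbb E_1L$.*

Note that $\xi=0$ if $g=1$, and that $\xi\le\mu^{K+1}$ if $\mu\le1$.

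**Proof.** For $j=0,\dots,K$, define
$$x_j=\cosh\alpha-\sinh\alpha\,\cos(j\pi/K)\in[e^{-\alpha},e^\alpha],\qquad\lambda_j=\prod_{l\ne j}\frac{x_l}{x_l-x_j}.$$
The nodes $x_j$ increase, so $\lambda_j$ has sign $(-1)^j$. Lagrange interpolation gives $\sum_j\lambda_jf(x_j)=f(0)$ for every polynomial $f$ of degree at most $K$. Taking $f(x)=T_K((\cosh\alpha-x)/\sinh\alpha)$ shows that $\sum_j|\lambda_j|=1/\kappa_K$. Thus the moments $s_k:=\sum_j\lambda_jx_j^k$ satisfy
$$s_0=1,\qquad s_1=\dots=s_K=0,\qquad|s_k|\le e^{\alpha k}/\kappa_K.$$

Fix $w$ disjoint blocks of $g$ columns, and call the intersection of a row with a block a *cell*. Give each cell an independent label $j$ with probability
$$\frac{|\lambda_j|(1+px_j)^g}Z,\qquad\text{where the normalizer satisfies}\quad\frac1{\kappa_K}\le Z\le\frac{e^\mu}{\kappa_K}.$$
Set $A=\log x_j$ on the cell. Under prior 0, set $Y=1$ on cells with even labels and $Y=0$ on the other cells. Under prior 1, exchange even and odd. Outside the blocks, set $A=Y=0$.

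Then $\operatorname{rank}A\le w$, and $\|A\|_*\le\sqrt w\|A\|_F\le\alpha w\sqrt{gm}\le\theta\sqrt{mn}$. The rows are i.i.d., which gives the variance bound. By the binomial theorem,
$$\mathbb E_0L-\mathbb E_1L=\frac{wg}{nZ}\sum_{k=0}^g\binom gkp^ks_k\ge\frac{wg}n\big(e^{-\mu}\kappa_K-\xi\big).$$

The mask has the same law under both priors. Given label $j$, a specified set of $k$ entries is the revealed set of the cell with probability $(px_j)^k(1+px_j)^{-g}$. For $k\ge1$, consider the event that this is the revealed set and that its losses equal $1$. Its probability under prior 0 minus its probability under prior 1 is
$$p^ks_k/Z.\tag{10}$$
For losses equal to $0$, the difference has the opposite sign. So the total variation distance for one cell is $\sum_{k\ge1}\binom gkp^k|s_k|/Z\le\xi$. There are $mw$ independent cells, so $\mathrm{TV}\le mw\xi$.

If $K=1$, then $s_k=(x_1x_0^k-x_0x_1^k)/(x_1-x_0)\le0$ for all $k\ge1$. By (10), we can couple the two data sets so that their masks agree and every revealed loss is at least as large under prior 1. A monotone estimator therefore has $\mathbb E_1\widehat L\ge\mathbb E_0\widehat L$. Hence
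$$\mathbb E_0|\widehat L-L|+\mathbb E_1|\widehat L-L|\ge\mathbb E_0(L-\widehat L)+\mathbb E_1(\widehat L-L)\ge\mathbb E_0L-\mathbb E_1L.\qquad∎$$

### B.2 Hiding the column structure

**Lemma 9.** *(a) If $mnp^2$ is bounded, then $\liminf\mathcal R_1>0$.*

*(b) If $mnp^2\to0$, then $\liminf\mathcal R\ge\frac12\tanh\alpha-1/\lfloor\theta^2/\alpha^2\rfloor$.*

**Proof.** Fix an integer $q\ge1$ and functions $a:\mathbb Z_q\to[-\alpha,\alpha]$ and $y:\mathbb Z_q\to[0,1]$. Draw independent uniform types $s_u,t_i\in\mathbb Z_q$. Set $A_{u,i}=a(s_u-t_i)$, and draw the $Y_{u,i}$ independently as Bernoulli variables with means $y(s_u-t_i)$. Then $\operatorname{rank}A\le q$. Given the column types, the rows are i.i.d., with a mean that does not depend on those types. Hence $\operatorname{Var}(L)\le1/(4m)$.

Let $\nu_z$ be the law on $\{0,1,\text{missing}\}$ of an entry with $s_u-t_i=z$. Let $\nu$ be the average of the $\nu_z$, and put $\omega=\max_z\chi^2(\nu_z\|\nu)$. We claim that if $mn\omega^2<1$, then the law $\mathbb Q$ of the data satisfies
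$$\chi^2(\mathbb Q\,\|\,\nu^{\otimes mn})\le q^2\big[(1-mn\omega^2)^{-1/2}-1\big].\tag{11}$$

To see this, define $\Phi(z,z')=\sum_o\nu_z(o)\nu_{z'}(o)/\nu(o)-1$ on $\mathbb Z_q^2$. It has mean zero, and $|\Phi|\le\omega$ by Cauchy–Schwarz. With $\mathbf s_u,\mathbf t_i$ independent and uniform on $\mathbb Z_q^2$,
$$1+\chi^2=\mathbb E\prod_{u,i}\big(1+\Phi(\mathbf s_u-\mathbf t_i)\big)\le\mathbb E\exp\sum_uS(\mathbf s_u),\qquad S(\mathbf s):=\sum_i\Phi(\mathbf s-\mathbf t_i).$$
Given the $\mathbf t_i$, the variables $S(\mathbf s_u)$ are independent and centered. Hoeffding's lemma bounds the right side by
$$\mathbb E\exp\Big(\frac m2\max_{\mathbf s}S(\mathbf s)^2\Big)\le1+\sum_{\mathbf s}\big(\mathbb Ee^{mS(\mathbf s)^2/2}-1\big).$$
For fixed $\mathbf s$, the variable $S(\mathbf s)$ is centered and sub-Gaussian with variance proxy $n\omega^2$. Thus $\mathbb Ee^{mS(\mathbf s)^2/2}\le(1-mn\omega^2)^{-1/2}$, which proves (11).

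(a) Take $q=2$, $a(z)=(-1)^z\delta$, and $y(z)=(1+(-1)^z\delta)/2$, where $0<\delta\le\min\{\alpha,1/2\}$. Then $A$ has rank one and $\mathbb EL=1/2$. Each outcome $o$ has $\nu(o)\ge cp$ and $|\nu_z(o)-\nu(o)|\le Cp\delta$. So $\omega\le Cp\delta^2$.

Write $\pi_\pm=\sigma(\log p\pm\delta)$. The law $\nu^{\otimes mn}$ comes from a second admissible prior, with constant propensity $(\pi_++\pi_-)/2$ and i.i.d. Bernoulli losses of mean
$$\frac12+\frac\delta2\cdot\frac{\pi_+-\pi_-}{\pi_++\pi_-}\ge\frac12+c\delta^2.$$
For a sufficiently small fixed $\delta$, inequality (11) gives $\mathrm{TV}\le1/2$. Now apply (9).

(b) Take $q=\lfloor\theta^2/\alpha^2\rfloor$, so that A1 holds. Write $\pi_\pm=\sigma(\log p\pm\alpha)$. Choose a subset of $\mathbb Z_q$ of density
$$f=\frac1q\Big\lceil\frac{q\,\pi_-}{\pi_++\pi_-}\Big\rceil.$$
On this subset, set $a=\alpha$ and $y=\frac12+\frac{(1-f)\pi_-}{2f\pi_+}$, which is at most $1$. Elsewhere, set $a=-\alpha$ and $y=0$. Then $\nu(0)=\nu(1)$, $\omega\le Cp$, and $\mathbb EL\le f$.

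Replacing $y$ by $1-y$ gives a second prior with the same $\nu$ and with $\mathbb EL\ge1-f$. Applying (11) to both priors shows that $\mathrm{TV}\to0$. Since $p\to0$, we have $1-2f\ge\tanh\alpha-2/q-o(1)$. Now apply (9). ∎

## C Proofs of Theorems 1–4

### Proof of Theorem 2

The upper bound in part (a) follows from the next lemma, which we prove after finishing the theorem.

**Lemma 10.** *If C1 and C2 hold, $d$ is bounded, and $md^K\to\infty$ for a fixed $K\ge1$, then $\limsup\mathcal R\le\kappa_K/2$.*

For the lower bound in part (a), use Lemma 8 with $w=1$ and $g=n$. If $md^{K+1}\to0$, then $\mu\to0$ and $m\xi\to0$. By (9),
$$md^{K+1}\to0\quad\Longrightarrow\quad\liminf\mathcal R_1\ge\kappa_K/2.\tag{12}$$
Both $\mathcal R$ and $\mathcal R_r$ are at least $\mathcal R_1$. Lemma 10 also bounds $\mathcal R_r$, on taking $\theta=\alpha\sqrt r$. This proves part (a).

The lower bound in part (b) is Lemma 9(b). For the upper bound, use
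$$\widehat L=\frac12+\frac{a_{1,0}}{mn\bar p}\sum_{u,i}M_{u,i}\Big(Y_{u,i}-\frac12\Big),\qquad a_{1,0}=\frac2{1+e^{-2\alpha}}.\tag{13}$$
By (1), its bias is at most $\kappa_1/2$. Its variance is at most $C/(mnp)$. ∎

**Proof of Lemma 10.** Fix $\zeta\in(0,1)$, and put $\delta=\zeta^3/2$ and $k=\lceil16\theta^2/\delta^3\rceil$. By A1, the squared singular values of $A$ after the $k$th sum to at most $\theta^2mn/k$. So all but at most $\delta n$ columns of $A$ lie within $\delta\sqrt m/4$ of a subspace of dimension at most $k$.

By A2, the projections of these columns have norm at most $\alpha\sqrt m$. They can therefore be covered by $J=\lceil(1+8\alpha/\delta)^k\rceil$ balls of radius $\delta\sqrt m/4$. This splits the nonexceptional columns into at most $J$ classes of diameter at most $\delta\sqrt m$.

The map $x\mapsto\sigma(\log p+x)/\bar p$ is 1-Lipschitz on $[-\alpha,\alpha]$, so the same diameter bound holds for the columns of $\Lambda$. Replace each column of $\Lambda$ by a representative of its class, and each exceptional column by zero. This shows that $\operatorname{tail}_J\le\delta^2+\delta\le2\delta$.

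Run ChebW with $b=1$ and the single pair $(g,K)$, where $g=\delta n/J$. All but at most $2\delta n$ columns belong to classes of size at least $g$. For such a column, the uniform distribution $h$ on its class lies in $\mathcal H(1,g)$ and satisfies
$$(\mathbf e_i-h)^\top G(\mathbf e_i-h)\le\delta^2\le\zeta^2/2.$$
So $K_i^*=K$ for these columns.

Since $n/m=d^2/(mnp^2)\to0$, we have $\eta\to0$, and hence $\Delta\le4\zeta^3+o(1)$. Also $g\to\infty$, and $V^2=O\big((1+d^{-K})/m\big)\to0$. All these bounds are uniform in $(A,Y)$. Theorem 5 gives
$$\limsup\mathcal R\le\kappa_K/2+\delta+4\zeta+(4B)^K(\zeta+2\zeta^{3/2}).$$
Let $\zeta\to0$. ∎

### Proof of Theorem 1

Suppose C1–C3 hold. Every subsequence has a further subsequence along which either $d\to\infty$ or $d$ is bounded. In the first case, $\mathcal R\to0$ by Theorem 4(c), which is proved below. In the second case, Lemma 10 applies for every $K$, and $\kappa_K\to0$. Taking $\theta=\alpha\sqrt r$ gives the same conclusion for $\mathcal R_r$.

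Conversely, suppose a condition fails. It suffices to bound $\mathcal R_1$ away from zero along a subsequence.

- If $n$ is bounded along a subsequence, use Lemma 8 with $K=g=w=1$. Then $\mathrm{TV}=0$ and the means differ by at least $c/n$, so (9) applies.
- If $mnp^2$ is bounded along a subsequence, use Lemma 9(a).
- If $md^k$ is bounded along a subsequence, then $d\to0$ and $md^{k+1}\to0$ along it. Use (12) with $K=k$. ∎

### Proof of Theorem 3

Write $\ell=\sqrt{\log m}$ and $\beta=\log\rho$, so that $e^{-\beta K}\le\kappa_K\le2e^{-\beta K}$. Fix $0<\delta<\min\{1/2,\sqrt\beta/4\}$.

**Lower bounds.** For $\gamma\in\{1,\frac12\}$, apply Lemma 8 with
$$K=\big\lceil\ell\sqrt{\gamma/\beta}\,\big\rceil,\qquad g=\lfloor ne^{-s}\rfloor,\qquad s=(1+\delta)\,\ell\sqrt{\beta/\gamma}.$$
Take $w=1$ if $\gamma=1$, and $w=\lfloor\sqrt{n/g}\rfloor$ if $\gamma=\frac12$. In both cases $g\to\infty$, $w=m^{o(1)}$, and $wg/n\asymp e^{-\gamma s}$.

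We have $\mu\le e^{-s+o(\ell)}$, so $\xi\le m^{-1-\delta+o(1)}$ and $\mathrm{TV}\to0$. The means differ by at least
$$c\,e^{-\gamma s-\beta K}=\exp\big(-(2+\delta)\sqrt{\gamma\beta}\,\ell+O(1)\big).$$
This dominates $m^{-1/2}$. Applying (9) and letting $\delta\to0$ gives the lower bound on $\mathcal R_r$ when $\gamma=1$, and the lower bound on $\mathcal R$ when $\gamma=\frac12$.

**Upper bound.** Let $\operatorname{rank}A\le r$. We first approximate $\Lambda$ entrywise by a matrix of low rank.

On the strip $|\operatorname{Im}z|\le\pi/2$, we have $|1+pe^z|\ge1$. So $z\mapsto\sigma(\log p+z)/\bar p$ is analytic there and is bounded in modulus by $2e^{\operatorname{Re}z}$, uniformly in $p$. Bernstein's theorem states that a function that is analytic and bounded on a fixed neighborhood of an interval has polynomial approximations whose uniform error decays geometrically in the degree (Trefethen, 2013, Theorem 8.2). Hence some polynomial of degree $T\le C\log m$ approximates our function to within $1/m$ on $[-\alpha,\alpha]$.

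Apply this polynomial entrywise to $A$. There are at most $(T+1)^r$ monomials of degree at most $T$ in $r$ variables, so we obtain $\Lambda'$ with
$$\|\Lambda-\Lambda'\|_{\max}\le1/m,\qquad\operatorname{rank}\Lambda'\le b:=\lceil C\log m+1\rceil^r.$$

Next we claim that, for each integer $g\ge1$, all but at most $bg$ columns $i$ satisfy
$$\Lambda'\mathbf e_i=\Lambda'h\quad\text{for some }h\in\mathcal H(b,g).\tag{14}$$
Among the columns of $\Lambda'$, choose a basis of their span with maximum volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Remove the basis and repeat on the remaining columns, for $g$ rounds in all. At most $bg$ columns are removed. Each surviving column has $g$ representations with disjoint supports, and their average satisfies (14).

Now run ChebW with this $b$, with $\zeta=m^{-\varepsilon/32}$, and with the menu
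$$g_s=\lceil ne^{-s}\rceil,\qquad K_s=\lfloor(1-\delta)\ell^2/s\rfloor,\qquad s\in\mathbb Z\cap[\delta\ell,\,3\sqrt\beta\,\ell].$$
Apply Theorem 5 with $J=b$. We have the following estimates.

- $K_{\max}\le\ell/\delta$, so $(4B)^{K_{\max}}=m^{o(1)}$.
- $n/g_{\min}=m^{o(1)}$, so $1/g_{\min}\le m^{-\varepsilon+o(1)}$.
- $\eta\le m^{-\varepsilon/2+o(1)}$ and $\operatorname{tail}_J\le m^{-2}$, so $\Delta\le m^{-\varepsilon/8+o(1)}$.
- $1+K_s/(g_s\bar p)\le e^{(1+o(1))s}$ uniformly over the menu, so $V\le m^{-\delta/2+o(1)}$.

Thus every term of (6) except the first is bounded by a fixed negative power of $m$.

It remains to bound the first term. If (14) holds with $g=g_s$, then
$$(\mathbf e_i-h)^\top G(\mathbf e_i-h)\le(b+1)^2/m^2\le\zeta^2/2,$$
so $K_i^*\ge K_s$. Group the columns by the smallest index $s$ in the menu for which (14) holds.

- Columns with the first index contribute at most $\exp(-\beta(1-\delta)\ell/\delta+O(1))\le\exp(-2\sqrt\beta\,\ell+O(1))$.
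- Columns with a later index $s$ fail (14) at $s-1$, so they form a fraction at most $Cbe^{-s}$. They contribute at most $Cb\,e^{-s-\beta K_s}$. By the AM–GM inequality, this is at most $Cb\exp(-2\sqrt{(1-\delta)\beta}\,\ell)$.
- Columns with no such index form a fraction at most $Cb\,e^{-3\sqrt\beta\,\ell}$.

There are $O(\ell)$ groups, and $b=e^{o(\ell)}$. Therefore
$$\mathcal R_r\le\exp\big(-(2\sqrt{(1-\delta)\beta}-o(1))\,\ell\big).$$
Let $\delta\to0$. ∎

### Proof of Theorem 4

(a) Apply Lemma 8 with
$$K=1,\qquad g=\max\big\{1,\min\{n,\lfloor c_0/p\rfloor\}\big\},\qquad w=\lfloor\sqrt{n/g}\rfloor,$$
where $c_0>0$ is small in terms of $\alpha$. If $g=1$, then $\xi=0$ and $\mu\le e^\alpha$. Otherwise $\mu\le e^\alpha c_0$ and $\xi\le\mu^2$. In both cases $e^{-\mu}\kappa_1-\xi\ge c$. Finally, $wg/n\ge\frac12\sqrt{g/n}\ge c\min\{1,d^{-1/2}\}$.

(b) Lemma 8 with $K=w=1$ and $g=n$ gives the lower bound. The estimator (13) is monotone and gives the upper bound.

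(c) Let $D=\widehat A-A$. The log likelihood is $\sum_{u,i}[M_{u,i}\Gamma_{u,i}-\log(1+pe^{\Gamma_{u,i}})]$, up to a constant. The second derivative of $\log(1+pe^x)$ is at least $cp$ on $[-\alpha,\alpha]$. Optimality of $\widehat A$ therefore gives
$$cp\|D\|_F^2\le\langle M-P,D\rangle.\tag{15}$$

Since $\|D\|_*\le2\theta\sqrt{mn}$, we can write $D_{u,i}=\langle x_u,y_i\rangle$ with $\frac1m\sum_u\|x_u\|^2\le2\theta$ and $\frac1n\sum_i\|y_i\|^2\le2\theta$. Fix $t\ge1$ and $l\in\{1,2\}$.

On the rectangle where $\|x_u\|^2\le2\theta t$ and $\|y_i\|^2\le2\theta t$, apply (4) to $D_{u,i}^l=\langle x_u^{\otimes l},y_i^{\otimes l}\rangle$. The complement of this rectangle is a disjoint union of two rectangles, with at most $2mn/t$ entries in total. On it, $|D_{u,i}|\le2\alpha$ and
$$\sum|M_{u,i}-P_{u,i}|\le\sum(M_{u,i}-P_{u,i})+2\sum P_{u,i}\le2\|M-P\|_{\infty\to1}+4\bar pmn/t.$$
Combining the two parts,
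$$\Big|\sum_{u,i}(M_{u,i}-P_{u,i})D_{u,i}^l\Big|\le C\big(t^2\|M-P\|_{\infty\to1}+mnp/t\big)=:\Xi.$$
Together with (15), this gives $\sum M_{u,i}D_{u,i}^2\le\bar p\|D\|_F^2+\Xi\le C\Xi$.

By (5), $\mathbb E\|M-P\|_{\infty\to1}\le Cmnp/\sqrt d$. Choosing $t=d^{1/6}$ gives $\mathbb E\Xi\le Cmnp\,d^{-1/6}$. We also have $|1/\widehat P_{u,i}-1/P_{u,i}|\le e^\alpha|D_{u,i}|/p$. By Cauchy–Schwarz, the expected absolute difference between IPS with $\widehat P$ and IPS with $P$ is at most
$$\frac C{mnp}\Big(\mathbb E\sum M_{u,i}\Big)^{1/2}\Big(\mathbb E\sum M_{u,i}D_{u,i}^2\Big)^{1/2}\le Cd^{-1/12}.$$
Finally, IPS with the true $P$ is unbiased and has variance at most $C/(mnp)\le C/d$. ∎
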